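# A Sharp Smoothness Threshold for Learning When to Predict Grades

Claude

*Autonomous unpublished manuscript*

**Abstract.** A final grade is a weighted sum of $K$ scores that arrive one at a time, and an instructor wants to predict it early from the records of past students. Neighborhood methods rely on similar histories having similar futures, but general guarantees under this premise need exponentially many records in $K$. We determine when the premise removes this dependence.

We assume that students are independent and identically distributed, and that scores are right/wrong or come from a stochastically ordered family indexed by its mean. Each expected score is an $L$-Lipschitz function of the earlier scores, measured by their weighted mean absolute difference. For $L<2$ we give an algorithm whose absolute error plus delay, the completed share of the course weight, is within $O(\epsilon)$ of the best individually timed rule. It uses $\mathrm{poly}(1/\epsilon)$ records however large $K$ is. This requires each weight to be at most a fixed power of $\epsilon$, except for a bounded number of exams held after the first $\epsilon$ of the course.

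The constant 2 is exact. For $L\ge2$ no number of records suffices for all $K$, even with equally weighted right/wrong scores. For $L>2$ and real-valued scores, $\exp(K^\gamma)$ records can be necessary for any $\gamma<1-2/L$. The positive result follows from an extension of the Plotkin bound: below the threshold, smoothness in time forces low intrinsic dimension.

## I. Introduction

A grade prediction is most useful while there is still time to help the student. Waiting makes the prediction more accurate, and the right amount of waiting differs from one student to the next. Meier, Xu, Atan and van der Schaar [1] proposed to learn both the prediction and its timing from earlier years. Their algorithm finds past students whose scores so far are close in weighted mean absolute difference. It predicts once the remaining scores of these neighbors have small variance.

Their analysis bounds the error at a fixed time in terms of the neighborhood variances. It leaves open how many past students are needed to approach the best possible trade-off between accuracy and timeliness. The question is pressing in online courses, where every answered question is an assessment and a history can have thousands of coordinates.

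There are three obstacles. First, learning a Lipschitz function of many variables normally takes exponentially many examples. Second, the usual remedy is to assume a few latent skills or student types, which is a separate assumption. Third, when $L>1$ a small early difference between two students can be magnified throughout the course, so contraction arguments do not apply.

We show that smoothness required at every step of the course is much stronger than smoothness at a single step. All learning results below concern independent students and the ordered scores of Section III-A, which include all right/wrong scores.

1. We prove that a set of sequences with smoothness constant $L<2$ has covering dimension $O((2-L)^{-3})$, whatever their length. This holds above a resolution that is polynomially small in the length, for equal weights (Theorem 2 gives general weights).
2. For $L<2$ we give an algorithm that learns a near-optimal prediction and prediction time from a number of records independent of $K$. The course must consist of light assessments and a bounded number of exams, none in a short opening period whose delay cost we pay (Theorem 1).
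3. Under the same conditions, the algorithm reports each student's expected loss. This report is accurate on average at the time the algorithm chooses.
4. We prove that no bound independent of $K$ exists for any $L\ge2$. For $L>2$ with real-valued scores, the required number of records can be exponential in a power of $K$ (Theorem 3).

Section II reviews earlier work. Section III contains the model, the algorithm and the positive results, and Section IV the lower bounds. Section V concludes. The proofs are in the Appendix.

## II. Related Work

Early classification of time series has been approached with nearest neighbors [2] and with estimates of the future cost of waiting [3]. Ringel et al. [4] calibrate a stopping rule so that it loses little accuracy relative to a given classifier. Qiu et al. [5] give guarantees for a neural primal–dual method. If futures can be simulated from any history, Chen and Goldberg [6] solve bounded optimal stopping problems in polynomial time at fixed accuracy. Past records do not provide such a simulator.

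The known rates under smoothness alone deteriorate with the length of the history. Lipschitz regression on $k$ variables has minimax squared error of order $n^{-2/(2+k)}$ [7]. The closest result for processes is by Backhoff, Bartl, Beiglböck and Wiesel [8]. They estimate a scalar process with Lipschitz transition kernels at rate $n^{-1/(K+1)}$, in a distance that controls optimal stopping. They allow any Lipschitz constant and general kernels. For ordered scores, we identify the constants for which the dependence on $K$ disappears.

Nearest neighbors attain better rates when the data have small covering numbers or low intrinsic dimension [9], [10], or come from a few latent sources [11]. These works assume the structure that we derive. Austin [12] derives a mixture structure from an information-theoretic condition, and contraction conditions give concentration for dependent sequences [13]. Table I summarizes the comparison.

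**Table I. Comparison with earlier guarantees**

| | Main assumption | Guarantee | Sample size governed by |
|---|---|---|---|
| [1] | Same population each year | Error at a fixed time | Neighborhood sizes |
| [8] | Lipschitz kernels | Optimal stopping value | Exponential in $K$ |
| [9]–[11] | Low dimension or few sources | Error at a fixed time | The assumed structure |
| This paper | Ordered scores, $L<2$, light weights, $h$ later exams | Near-optimal time and prediction | $\epsilon^{-C(L)(h+1)}$ |

Our tools have the following origins. The constant 2 comes from the counting argument behind the Plotkin bound [14]. Bounding dimension through the dynamics has a precedent for attractors of differentiable maps [15]. Riesz energies [16] and random partitions that represent the Laplace kernel [17] are standard, as is mean-field coupling [18]. Comparing two noisy vectors through their inner products with third parties comes from graph limits and network estimation [19], [20]. Backward induction with fitted values is as in [21]. To our knowledge, the energy inequality in Lemma 2, the resulting dimension bound and the threshold are new.

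## III. Formalism, Algorithm and Analysis

### A. Definitions and System Description

A course has $K$ assessments with weights $w_j>0$ that sum to one. Let $W_k=w_1+\dots+w_k$. A student's record is $X\in[0,1]^K$ and the overall score is $z=\sum_jw_jX_j$. For two histories define
$$\rho_k(x,x')=\sum_{j\le k}w_j|x_j-x'_j|,\qquad d_k=\rho_k/W_k .$$
The distance $d_k$ is the one used in [1].

The first $k_u\ge1$ scores form an *unconstrained start* and may have any joint distribution. For $j>k_u$ we assume
$$X_j=G_j\big(p_j(X_1,\dots,X_{j-1}),U_j\big). \tag{1}$$
The $U_j$ are uniform on $[0,1]$ and independent of each other and of the start. The function $G_j:[0,1]^2\to[0,1]$ is nondecreasing in its first argument, with $\mathbb E\,G_j(p,U_j)=p$. Thus $p_j$ is the expected score given the history.

We call such scores *ordered*. Right/wrong scores are always ordered, with $G_j(p,u)=\mathbf 1\{u\le p\}$. Binomial proportions and noiseless scores $G_j(p,u)=p$ are other examples. Monotonicity gives
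$$\mathbb E\,|G_j(p,U_j)-G_j(p',U_j)|=|p-p'|. \tag{2}$$

The course is *$L$-smooth* if (1) holds and
$$|p_j(x)-p_j(x')|\le L\,d_{j-1}(x,x')\qquad\text{for all } j>k_u \text{ and all } x,x'. \tag{3}$$
It is enough that (3) holds on the histories that can occur, by Fact 2 in the Appendix. The functions $p_j$ and $G_j$ are unknown and may be unrelated for different $j$.

For example, $p_j$ may be a logistic function of $b_j+\sum_{i<j}\theta_{ji}w_ix_i/W_{j-1}$, with arbitrary intercepts and $|\theta_{ji}|\le4L$. Any nested maxima and minima of such functions are also allowed.

### B. Problem Formulation

A rule observes the scores in order, stops at a time $\tau\le K$, and makes an announcement $a\in\mathcal A$. Its cost is
$$\mathbb E\,[\ell(a,z)+c_\tau].$$
The loss $\ell$ takes values in $[0,1]$, and the delay costs satisfy $0\le c_1\le\dots\le c_K\le1$.

A learner chooses its rule from $n$ independent complete records, which have the same distribution as the current student's record. Its *regret* is its expected cost minus the smallest cost attainable when this distribution is known.

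We call a course *$(\epsilon,\omega,h)$-fine* if:

- the unconstrained start has weight $W_{k_u}\le\omega$;
- every weight is at most $\omega$, except for at most $h$ *exams* of arbitrary weight;
- every exam $j$ satisfies $W_{j-1}\ge\epsilon$.

Let $k_\epsilon$ be the first index with $W_{k_\epsilon}\ge\epsilon$. Assessments $1,\dots,k_\epsilon$ form the *opening period*, which contains no exam. With equal weights and $k_u=1$, one can take $\omega=1/K$ and $h=0$.

### C. Grade Prediction Algorithm, Regression Setting

The distance $d_k$ expresses smoothness well, but it selects neighbors poorly when scores are noisy. Suppose each student has a uniformly distributed ability $\theta$ and answers equally weighted questions independently with success probability $\theta$. Then $p_j(x)=(1+\sum_{i<j}x_i)/(j+1)$, so the course is 1-smooth. The distance between two students tends to $\theta+\theta'-2\theta\theta'$, which increases in $\theta'$ whenever $\theta<1/2$. In a fixed database, the nearest neighbors of every below-average student are therefore eventually the weakest past students.

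We instead compare two histories through independent past records $B_1,\dots,B_{M^2}$, called references:
$$D_k(x,x')=\max_r\Big|\sum_{j\le k}w_j(x_j-x'_j)B_{r,j}\Big|. \tag{4}$$

Decisions are made only at checkpoints. Group the indices $k\ge k_\epsilon$ by the value of $\lfloor2c_k/\epsilon\rfloor$ and keep the last index of each group. This gives checkpoints $k_1<\dots<k_T=K$ with $T\le3/\epsilon$.

**Algorithm 1.**

1. Set aside $M$ records as anchors and $M^2$ as references. Divide the others evenly into $T$ groups.
2. At each checkpoint $k_t$, assign every history to its nearest anchor under $D_{k_t}$, breaking ties by index. Histories assigned to the same anchor form a neighborhood.
3. For $t=T,\dots,1$, compute the following averages over the students of group $t$ in the neighborhood of $x$. An empty average is zero.
   - For $a\in\mathcal A$, let $\hat Q_t(x,a)$ be the average of $c_{k_t}+\ell(a,z)$.
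   - If $t<T$, let $\hat Q_t(x,\mathrm{wait})$ be the average of $\hat V_{t+1}$ at their next checkpoint.
   - Let $\hat V_t(x)$ be the smallest of these values.
4. For a current student, take at each checkpoint the action that minimizes $\hat Q_t$. If it is an announcement $a$, stop and report $\hat Q_t(x,a)-c_{k_t}$ as the expected loss.

**Theorem 1.** *For every $L<2$ there is a constant $C=C(L)$ with the following property. Let $0<\epsilon\le1/2$, and let the course be $L$-smooth and $(\epsilon,\omega,h)$-fine. Suppose that $|\mathcal A|\le1/\epsilon$, that $\ell$ is $(1/\epsilon)$-Lipschitz in $z$, and that*
$$\omega\le\epsilon^{C(h+1)},\qquad n\ge\epsilon^{-C(h+1)}.$$
*Then Algorithm 1, with $M$ given by (7), has regret at most $c_{k_\epsilon}+\epsilon$. Its reported loss differs from the true conditional expected loss at the stopping time by at most $\epsilon$ in expected absolute value. It uses $K\cdot\mathrm{poly}(n)$ arithmetic operations and loss evaluations.*

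*Proof:* See Appendix B.

For absolute error with real-valued predictions, let $\mathcal A$ be the midpoints of $\lfloor1/\epsilon\rfloor$ equal intervals. This restriction costs at most $\epsilon$. If $c_k=W_k$, then $c_{k_\epsilon}\le2\epsilon$, so the regret is at most $4\epsilon$.

The number of exams takes the place of the dimension. Without exams, the opening period nearly determines the grade (Lemma 3), and the difficulty is to learn how. With exams, substantial uncertainty can remain, and the algorithm learns for which students an exam is worth waiting for.

### D. Grade Prediction Algorithm, Classification Setting

Suppose that at most $1/\epsilon$ letter grades correspond to intervals $I_a$ of the overall score. Run Algorithm 1 with
$$\ell(a,z)=\min\{1,\operatorname{dist}(z,I_a)/\epsilon\}.$$
This loss never exceeds the misclassification loss. The two agree unless $z$ is within $\epsilon$ of a grade boundary. Under the conditions of Theorem 1, the regret for misclassification is therefore at most
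$$c_{k_\epsilon}+\epsilon+P[z\text{ is within }\epsilon\text{ of a boundary}].$$

### E. Smoothness Forces Low Dimension

Theorem 1 rests on the following deterministic statement.

**Theorem 2.** *Let $0\le L<2$, $\alpha=(2-L)/8$ and $0<\delta\le1$. Let $1\le k_0<k$ satisfy $W_{k_0}\le(\delta/4)^{1/\alpha}W_k$, and assume $w_j\le W_{j-1}$ for $k_0<j\le k$. Let $\mathcal M\subseteq[0,1]^k$ satisfy*
$$|x_j-x'_j|\le L\,d_{j-1}(x,x')\qquad\text{for all }x,x'\in\mathcal M,\ \ k_0<j\le k .$$
*Then every subset of $\mathcal M$ with pairwise distances $d_k\ge\delta$ has at most $2(4/\delta)^{1/\alpha^3}$ elements.*

*Proof:* See Appendix A.

To see where the threshold comes from, consider many histories at a common mutual distance $d$. Their next scores lie in an interval of length $Ld$. Two such scores differ by at most about $Ld/2$ on average, so for $L<2$ the average distance falls. This is Plotkin's argument.

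It does not suffice for real-valued sequences. Their distances can occupy many scales, and histories arranged along a line can all move apart when $L>1$. Lemma 2 supplies an inequality that treats all scales at once.

## IV. Lower Bounds

Throughout this section the weights are equal, there are no exams, the loss is $|a-z|$ with $a\in[0,1]$, and $c_k=k/K$.

**Theorem 3.** *In each of the following cases, every learner has regret at least $1/32$ on some $L$-smooth course.*

*(a) $L\ge2$, the scores are right/wrong, and $k_u=1$. The claim holds for every $n$, for infinitely many $K$.*

*(b) $L>2$, the scores are real-valued, and $k_u=1$. For each $0<\gamma<1-2/L$, the claim holds for infinitely many $K$ and all $n\le\exp(K^\gamma)$.*

*(c) $L>2$, the scores are right/wrong, and the unconstrained start has weight at most a fixed $\omega>0$. The claim holds for all large even $K$ and all $n\le e^{cK}$, where $c=c(L,\omega)>0$.*

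*Proof:* See Appendix C.

**Corollary.** *Let $\mathcal R_L(n,K)$ be the minimax regret over $L$-smooth courses with right/wrong scores and $k_u=1$. Then*
$$\lim_{n\to\infty}\ \sup_K\ \mathcal R_L(n,K)=0\quad\Longleftrightarrow\quad L<2 .$$
*For $L<2$ we have $\mathcal R_L(n,K)\le4\min(n,K)^{-1/C(L)}$.*

*Proof:* The bound is Theorem 1 with $\epsilon=\min(n,K)^{-1/C}$. It is trivial if this number exceeds $1/2$. For the finitely many $K$ below any fixed value, the empirical distribution on $\{0,1\}^K$ converges uniformly in expected total variation, so its optimal rule has vanishing regret. The converse is Theorem 3(a). ∎

Part (c) shows how abrupt the change is. Fix a target regret below $1/32$ and allow an unconstrained start of sufficiently small constant weight. For long courses, a constant number of records suffices if $L<2$, whereas exponentially many are needed if $L>2$.

## V. Conclusion

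For ordered scores and finely divided courses, the premise that similar histories have similar futures is enough to learn when and what to predict from a number of records independent of the course length. This holds exactly when the Lipschitz constant is below 2. In that range, low intrinsic dimension follows from the premise.

Our exponents are large, and the bounds are not meant as practical sample sizes. We have not determined the best dimension bound as $L$ approaches 2, or the threshold for scores that are not ordered. Whether real courses satisfy (3) with $L<2$ is an empirical question that we do not address.

## Appendix

We use three standard results.

**Fact 1** (Efron–Stein [22]). *If a function of independent variables changes by at most $w_j$ when only the $j$th variable changes, its variance is at most $\frac14\sum_jw_j^2$.*

**Fact 2** (McShane [23]). *A Lipschitz function from a subset of a metric space to $[0,1]$ extends to the whole space, with values in $[0,1]$ and the same constant.*

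**Fact 3** (Gilbert–Varshamov and simplex codes [24]). *For $\beta<1/2$ there is $c>0$ such that, for all large $m$, some binary code of length $m$ has $2^{\lfloor cm\rfloor}$ words at mutual distance at least $\beta m$. If $N$ is a power of two, some binary code of length $N-1$ has $N$ words at mutual distance $N/2$.*

### A. The Dimension Bound

**Lemma 1.** *Let $Y,Y'$ be independent copies of a real random variable with finite support. For every $r>0$,*
$$\mathbb E|Y-Y'|\le r/2+2\,\mathbb E\,(|Y-Y'|-r)^+ .$$

*Proof:* Let $F$ be the distribution function. For every $r\ge0$,
$$\mathbb E\,(|Y-Y'|-r)^+=2\int F(s)\big(1-F(s+r)\big)\,ds .$$
Fix $s\in[0,r)$ and write $F_i=F(s+ir)$ for $i\in\mathbb Z$. We claim that
$$\sum_iF_i(1-F_i)\le\tfrac14+2\sum_iF_i(1-F_{i+1}). \tag{5}$$

Let $i_0$ be the last index with $F_{i_0}\le1/2$. For $i<i_0$, the $i$th term on the left is at most $2F_i(1-F_{i+1})$. For $i>i_0+1$, it is at most $2F_{i-1}(1-F_i)$. With $u=F_{i_0}$ and $v=1-F_{i_0+1}$, the two remaining terms sum to
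$$(u+v)-(u+v)^2+2uv\le\tfrac14+2uv .$$
Each term on the right of (5) has been used once, which proves the claim. Integrate (5) over $s\in[0,r)$ and multiply by two. ∎

**Lemma 2** (energy inequality). *Let $x^1,\dots,x^N\in\mathbb R^k$ and $b,q>0$. Put $R_{uv}=\rho_k(x^u,x^v)+b$. If real numbers $f_u$ satisfy $|f_u-f_v|\le R_{uv}$, then*
$$\sum_{u,v}\frac{|f_u-f_v|}{R_{uv}^{\,q+1}}\le\Big(\frac12+\frac1{\sqrt q}\Big)\sum_{u,v}\frac1{R_{uv}^{\,q}} .$$
*Both sums run over all ordered pairs, including $u=v$.*

*Proof:* For $t>0$, cut the $j$th axis at the points of a Poisson process of rate $tw_j$, independently for each $j$. This partitions $\mathbb R^k$ into boxes. The points $x^u$ and $x^v$ share a box with probability $e^{-t\rho_k(x^u,x^v)}$.

In each occupied box, apply Lemma 1 with $r=q/t$ to the value $f_u$ at a uniformly chosen index in the box. Multiply by the squared number of indices in the box, sum over boxes, and take expectations. After multiplication by $e^{-tb}$ we obtain
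$$\sum_{u,v}e^{-tR_{uv}}|f_u-f_v|\le\sum_{u,v}e^{-tR_{uv}}\,\frac{q/2+2(tR_{uv}-q)^+}{t}.$$

Now integrate against $t^q\,dt/\Gamma(q+1)$. The left side becomes the left side of the lemma. The $(u,v)$ term on the right becomes
$$R_{uv}^{-q}\Big(\frac12+\frac2q\,\mathbb E(Z-q)^+\Big),$$
where $Z$ is a gamma variable with shape $q$ and scale one. Its mean and variance both equal $q$. Hence $\mathbb E(Z-q)^+=\frac12\mathbb E|Z-q|\le\sqrt q/2$. ∎

*Proof of Theorem 2:* Increase $k_0$ to the largest index with $W_{k_0}\le(\delta/4)^{1/\alpha}W_k$. Put $b=W_{k_0}$ and $t=W_k/b$. Since $W_{k_0+1}\le2b$,
$$(4/\delta)^{1/\alpha}\le t\le2(4/\delta)^{1/\alpha}. \tag{6}$$

Let $x^1,\dots,x^N\in\mathcal M$ have pairwise distances $d_k\ge\delta$. Set $q=\alpha^{-2}$ and
$$J_j=\sum_{u,v}\big(\rho_j(x^u,x^v)+b\big)^{-q}.$$
Fix $k_0<j\le k$. Write $R_{uv}=\rho_{j-1}(x^u,x^v)+b$ and $s=w_j/W_{j-1}\le1$. Then
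$$\frac{J_j}{J_{j-1}}=\sum_{u,v}\frac{R_{uv}^{-q}}{J_{j-1}}\Big(1+\frac{w_j|x^u_j-x^v_j|}{R_{uv}}\Big)^{-q}.$$

By hypothesis, $|x^u_j-x^v_j|\le(L/W_{j-1})R_{uv}$. By Lemma 2, the mean of $w_j|x^u_j-x^v_j|/R_{uv}$ under the weights $R_{uv}^{-q}/J_{j-1}$ is at most
$$L(\tfrac12+\alpha)s\le(1-2\alpha)s .$$
Jensen's inequality therefore gives
$$\frac{J_j}{J_{j-1}}\ge\big(1+(1-2\alpha)s\big)^{-q}\ge(1+s)^{-(1-\alpha)q}.$$
The last step uses $(1+s)^{1-\alpha}\ge1+(1-2\alpha)s$ on $[0,1]$. This holds at both endpoints, and its left side is concave.

Since $1+s=W_j/W_{j-1}$, these bounds telescope. We have $J_{k_0}\ge N^2(2b)^{-q}$, and separating the diagonal terms bounds $J_k$ from above. With $S=2t^{1-\alpha}$,
$$N^2(bS)^{-q}\le J_k\le Nb^{-q}+N^2(\delta tb)^{-q}.$$
By (6), $\delta t\ge2S$. Thus $S^{-q}\le1/N+(2S)^{-q}$, which gives $N\le2S^q$. Finally, $S\le\delta t/2\le(4/\delta)^{1/\alpha}$. ∎

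### B. Analysis of Algorithm 1

With $\alpha=(2-L)/8$, define
$$\delta=\epsilon^{34},\quad\delta_1=\frac{\delta\epsilon^2}3,\quad N=2\Big(\frac4{\delta_1}\Big)^{\alpha^{-3}+h},\quad M=\Big\lceil\frac N\delta\Big\rceil,\quad b_*=\epsilon\Big(\frac{\delta_1}4\Big)^{1/\alpha}. \tag{7}$$
The numbers $1/\delta$, $M$ and $1/b_*$ are at most $\epsilon^{-O_L(h+1)}$. For sufficiently large $C(L)$, each of the $T$ groups therefore contains at least $M/\delta$ records, and
$$\omega\le b_*/2,\qquad\xi:=2\sqrt\omega/b_*^2\le\delta^2/(4M^3). \tag{8}$$

Let $k_0$ be the largest index with $W_{k_0}\le b_*$. Then $k_u\le k_0<k_\epsilon$ and $W_{k_0}\ge b_*/2\ge\omega$. Call $j$ *ordinary* if $j>k_0$ and $j$ is not an exam. We will repeatedly use
$$1+Lw_j/W_{j-1}\le(W_j/W_{j-1})^2. \tag{9}$$

For a function $f$ on $[0,1]^k$, let $\bar f(m)$ be the expectation of $f$ after each ordinary coordinate $m_j$ is independently replaced by $G_j(m_j,U_j)$. By (2), $\bar f$ inherits any Lipschitz constant of $f$ for $\rho_k$. If $f$ is linear, then $\bar f=f$.

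The next lemma replaces a noisy record by a profile to which Theorem 2 applies.

**Lemma 3.** *The record $X$ can be coupled with a random profile $\mu\in[0,1]^K$ such that:*

*(i) for every $k$ and every $f$ that is 1-Lipschitz for $\rho_k$, we have $\mathbb E|f(X)-\bar f(\mu)|\le\xi$;*

*(ii) the possible profiles can be divided into at most $N$ classes of $\rho_K$-diameter at most $\delta$.*

*Proof:* For $j\le k_0$ put $\mu_j=Y_j=X_j$. For $j>k_0$, use the same $U_j$ as in (1) and define
$$m_j=\bar p_j(\mu_1,\dots,\mu_{j-1}),\qquad Y_j=G_j(m_j,U_j).$$
Set $\mu_j=m_j$ if $j$ is ordinary, and $\mu_j=Y_j$ if $j$ is an exam.

(i) The profile depends only on $X_1,\dots,X_{k_0}$ and the variables $U_j$ of the exams. Given $\mu$, the ordinary $Y_j$ are therefore independent, and $\mathbb E[f(Y)\mid\mu]=\bar f(\mu)$. The squared ordinary weights sum to at most $\omega$. Writing $e_k=\mathbb E\rho_k(X,Y)$, Fact 1 gives
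$$\mathbb E|f(X)-\bar f(\mu)|\le e_k+\sqrt\omega/2. \tag{10}$$

By (2), $\mathbb E|X_j-Y_j|=\mathbb E|p_j(X)-\bar p_j(\mu)|$. Apply (10), after scaling, to the $(L/W_{j-1})$-Lipschitz function $p_j$. This yields
$$e_j+\sqrt\omega/2\le(1+Lw_j/W_{j-1})(e_{j-1}+\sqrt\omega/2).$$
Since $e_{k_0}=0$, inequality (9) bounds the right side of (10) by $\sqrt\omega/(2W_{k_0}^2)\le\xi$.

(ii) Any two profiles satisfy $|\mu_j-\mu'_j|\le L\,d_{j-1}(\mu,\mu')$ at every ordinary $j$. All indices in $(k_0,k_\epsilon]$ are ordinary and satisfy $w_j\le\omega\le W_{j-1}$. So Theorem 2 applies at time $k_\epsilon$ with resolution $\delta_1$. A maximal separated set divides the profiles into at most $2(4/\delta_1)^{\alpha^{-3}}$ classes of $\rho_{k_\epsilon}$-diameter at most $2\delta_1$.

Subdivide each class by placing every exam coordinate in one of $\lceil1/\delta_1\rceil$ equal intervals. This gives at most $N$ classes. Within a class, an exam adds at most $w_j\delta_1$ to the distance, and an ordinary step multiplies it by at most the factor in (9). The final diameter is at most $3\delta_1/\epsilon^2=\delta$. ∎

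**Lemma 4.** *Fix a checkpoint $k$ and a function $f$ that is 1-Lipschitz for $\rho_k$. For given anchors and references, let $\Pi f(x)$ be the population mean of $f$ over the neighborhood of $x$. Averaging over the anchors, the references and an independent student $X$,*
$$\mathbb E|f(X)-\Pi f(X)|\le8\sqrt\delta .$$

*Proof:* Write $x\cdot y=\sum_{j\le k}w_jx_jy_j$, and attach a profile to every record as in Lemma 3. For independent records $X,X'$, two applications of Lemma 3(i) to linear functions give
$$\mathbb E|X\cdot X'-\mu\cdot\mu'|\le2\xi .$$

If there are at most $N$ classes, with probabilities $\pi_i$, the class of a new profile is missed by $m$ independent profiles with probability $\sum_i\pi_i(1-\pi_i)^m\le N/m$. Consider the following three events.

- The class of $\mu$ contains the profile of an anchor. This fails with probability at most $\delta$.
- The classes of $\mu$ and of all anchors each contain the profile of a reference. This fails with probability at most $(M+1)N/M^2\le2\delta$.
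- Every inner product of $X$ or an anchor with a reference is within $\delta$ of the inner product of their profiles. By Markov's inequality and (8), this fails with probability at most $(M+1)M^2\cdot2\xi/\delta\le\delta$.

Suppose all three hold. An anchor in the class of $\mu$ is within $3\delta$ of $X$ under $D_k$. The selected anchor is therefore also within $3\delta$. If $\nu$ is its profile, then $|(\mu-\nu)\cdot\mu'|\le5\delta$ for every reference profile $\mu'$.

Choose one reference in the class of $\mu$ and one in the class of $\nu$. This gives $|(\mu-\nu)\cdot\mu|\le6\delta$ and $|(\mu-\nu)\cdot\nu|\le6\delta$. By the Cauchy–Schwarz inequality,
$$\rho_k(\mu,\nu)^2\le(\mu-\nu)\cdot(\mu-\nu)\le12\delta .$$

Since $\rho_k\le1$ always, we conclude that
$$\mathbb E|f(X)-\bar f(\nu)|\le\xi+\sqrt{12\delta}+4\delta\le4\sqrt\delta .$$
Given the anchors, their profiles and the references, $\bar f(\nu)$ is constant on each neighborhood. Conditional expectation is an $L^1$ contraction, so replacing $\bar f(\nu)$ by $\Pi f$ at most doubles the error. ∎

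*Proof of Theorem 1:* Any rule can postpone its announcement to the first checkpoint at or after $\max(\tau,k_\epsilon)$. This costs at most $c_{k_\epsilon}+\epsilon/2$. It therefore suffices to come within $\epsilon/2$ of the best rule that stops at checkpoints.

The action values of that rule are
$$Q_t(x,a)=c_{k_t}+\mathbb E[\ell(a,z)\mid x],\qquad Q_t(x,\mathrm{wait})=\mathbb E[V_{t+1}\mid x].$$
Here $V_t$ is their minimum, and waiting is excluded at $t=T$. We define the conditional expectations at every history by running (1) forward.

*Smoothness of the values.* Run two histories from time $k\ge k_\epsilon$ to time $k'$ with the same variables $U_j$. By (2), (3) and (9), their expected distance satisfies
$$\mathbb E\rho_{k'}\le(W_{k'}/W_k)^2\rho_k .$$
Their overall scores differ by at most $\rho_K$. Backward induction shows that every $Q_t(\cdot,a)$ and every $V_t$ is Lipschitz for $\rho_{k_t}$ with constant $\epsilon^{-1}W_{k_t}^{-2}\le\epsilon^{-3}$.

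*Sampling error.* Condition on the anchors, the references and the groups after $t$. Group $t$ then supplies $n'\ge M/\delta$ independent records, and all quantities being averaged lie in $[0,2]$.

A neighborhood containing $n_i$ of these records has expected absolute sampling error at most $2/\sqrt{n_i+1}$, also when $n_i=0$. If the neighborhood has probability $\pi_i$, then $\mathbb E[1/(n_i+1)]\le1/(n'\pi_i)$. The expected sampling error at a new student is thus at most
$$2\sum_i\sqrt{\pi_i/n'}\le2\sqrt{M/n'}\le2\sqrt\delta .$$

*Propagation of errors.* Let $E_t=\mathbb E\max_a|\hat Q_t(X,a)-Q_t(X,a)|$, where the maximum includes waiting if $t<T$. Put $E_{T+1}=0$.

Each action has sampling error at most $2\sqrt\delta$. By Lemma 4, averaging its true value over a neighborhood adds at most $8\sqrt\delta\,\epsilon^{-3}$. For waiting there is one more term, the population mean of $\hat V_{t+1}-V_{t+1}$ over the neighborhood. Its expected absolute value is at most $E_{t+1}$. There are at most $2/\epsilon$ actions, so
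$$E_t\le E_{t+1}+20\sqrt\delta\,\epsilon^{-4}.$$
Since $T\le3/\epsilon$, it follows that $\sum_tE_t\le180\sqrt\delta\,\epsilon^{-6}\le\epsilon/4$.

*Regret.* Let $\hat a_t$ be the action taken at checkpoint $t$. By telescoping, the excess cost over the best checkpoint rule is the expected sum of $Q_t(X,\hat a_t)-V_t(X)$ over the visited checkpoints. Each term is at most $2\max_a|\hat Q_t-Q_t|$. The excess cost is therefore at most $2\sum_tE_t\le\epsilon/2$.

The expected absolute error of the reported loss is at most $\sum_tE_t\le\epsilon$. The operation count follows from (4) and the description of the algorithm. ∎

### C. The Lower Bounds

In this part $L\ge2$, $K$ is even, $w_j=1/K$, $\rho=\rho_{K/2}$ and $\eta=1/(200L)$. We first show that many well separated student types make learning hard.

**Lemma 5.** *Suppose the first half of a course is $L$-smooth. Suppose also that there are points $x^1,\dots,x^N\in[0,1]^{K/2}$ and a type $I\in\{1,\dots,N\}$, determined by the first $\lfloor\eta K\rfloor$ scores, such that*
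$$\rho(x^i,x^{i'})\ge\frac1{2L}\ \ (i\ne i'),\qquad P[I=i]\le\frac2N,\qquad\mathbb E\rho(X,x^I)\le\eta .$$
*If $K\ge\eta^{-2}$ and $n\le N/8$, then every learner has regret at least $1/32$ for some $L$-smooth completion with right/wrong scores.*

*Proof:* Draw independent fair bits $y_1,\dots,y_N$. Given the first half $x$, let the remaining answers be independent with success probability
$$g(x)=\max_i\ y_i\big(\tfrac14-L\rho(x,x^i)\big)^+ .$$
This function is $L$-Lipschitz for $\rho$, so (3) holds.

The open balls of radius $1/(4L)$ around the points $x^i$ are disjoint. The second half of each past record thus depends on at most one bit $y_i$. Call a type *unseen* if no past record has its first half in the corresponding ball. The current student's type is unseen with probability at least $1-2n/N\ge3/4$.

Condition on the past records, the learner's randomness and the current student's first half. If the type is unseen, $y_I$ is still a fair bit. Put $v=(\frac14-L\rho(X,x^I))^+$. The two values of $y_I$ give conditional means of $z$ that differ by $v/2$. An announcement made by time $K/2$ therefore has expected error at least $v/4$. A later announcement has delay cost above $1/2$. Averaged over the bits, the learner's cost is at least $3/64-L\eta/4$.

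A rule that knows the bits can stop at time $\lfloor\eta K\rfloor$ and announce $\sum_jx^I_j/K+y_I/8$. Its expected error is at most $\eta+L\eta/2+K^{-1/2}$, so its total cost is at most $2L\eta$. The average regret is at least $3/64-9L\eta/4>1/32$. ∎

The next lemma separates types that are initially close. It measures distance by the unweighted norm $\|\cdot\|_1$.

**Lemma 6.** *Let $H_1,\dots,H_N\subset[0,1]^m$ be nonempty sets at mutual distance at least $\Delta_1>0$. Suppose some binary code of length $m$ has $N$ words at mutual distance at least $\beta m$, where $\kappa=L\beta>1$. Then there are $(L/j)$-Lipschitz functions $p_j$, for $j>m$, and an integer*
$$s_0\le C_\kappa(1+m/\Delta_1)^{1/(\kappa-1)}$$
*with the following property. Continue each initial block by the rule $x_j=p_j(x)$. All initial blocks in $H_i$ have the same continuation, and it is binary after time $s_0m$. For every $S\ge s_0$, histories of length $Sm$ that start in different sets are at distance at least $Sm/L$.*

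*Proof:* Divide time into blocks of length $m$. In block $s\ge2$, let a history that started in $H_i$ follow the $i$th codeword multiplied by $\lambda_s$, where
$$\lambda_s=\min\Big\{1,\frac{L\Delta_{s-1}}{sm}\Big\},\qquad\Delta_s=\Delta_{s-1}+\beta m\lambda_s .$$
By induction, different types are at distance at least $\Delta_s$ after block $s$. At a position $j$ in block $s$, their scores differ by at most $\lambda_s\le L\Delta_{s-1}/j$. So $p_j$ is $(L/j)$-Lipschitz on these histories, and Fact 2 extends it to all histories.

While $\lambda_s<1$ we have $\Delta_s=(1+\kappa/s)\Delta_{s-1}$, and hence $\Delta_s\ge c_\kappa\Delta_1s^\kappa$. Since $\kappa>1$, the first index $s_0$ with $\lambda_{s_0}=1$ obeys the stated bound. Once $\lambda_s=1$,
$$L\Delta_s\ge sm+\kappa m\ge(s+1)m .$$
Thus $\lambda_{s+1}=1$ as well, and the distance bound follows. ∎

*Proof of Theorem 3:* In each case we construct a first half that satisfies Lemma 5.

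(a) Take a power of two $N\ge8n$ and the simplex code of length $m=N-1$. Then $\kappa=LN/(2N-2)>1$, also when $L=2$.

Divide $[0,1]$ into $N$ equal intervals. Let $H_i$ consist of the constant vectors whose common value lies in the $i$th interval, at distance at least $\eta/(8N)$ from its endpoints. Apply Lemma 6 and fix $S\ge s_0/\eta$.

We now replace each of these $Sm$ assessments by a batch of $r$ right/wrong questions, so that $K=2Smr$. The first $mr$ answers are independent with a common, uniformly distributed success probability $\theta$. This part is 1-smooth, as noted in Section III-C.

In batch $j>m$, let the success probability be $p_j$ evaluated at the earlier batch averages. As a function of the individual answers, it has Lipschitz constant $L/(jr)$ for $\|\cdot\|_1$. Fewer than $jr$ answers precede any question in this batch, so (3) holds.

Let $I$ be the interval that contains the average of the first $mr$ answers. Let $x^i$ be a history from Lemma 6 that starts in $H_i$, with each coordinate repeated $r$ times. These points are at mutual $\rho$-distance at least $1/(2L)$.

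Let $r\to\infty$ with everything else fixed. Then $P[I=i]\to1/N$. By the law of large numbers, continuity of the $p_j$ and induction on $j$, the batch averages converge in probability to the noiseless history that starts at $(\theta,\dots,\theta)$.

With probability $1-\eta/4$, this initial block belongs to some $H_i$. In that case $I=i$ with probability tending to one. The limiting history is then binary after block $s_0$, so the later answers disagree with $x^i$ at a vanishing fraction of positions. Hence
$$\limsup_{r\to\infty}\ \mathbb E\rho(X,x^I)\le\frac{s_0}{2S}+\frac\eta4<\eta .$$
Since $mr\le\eta K$, Lemma 5 applies for all large $r$.

(b) Choose $\beta<1/2$ such that $\kappa=L\beta$ satisfies $1-1/\kappa>\gamma$. For large $m$, take a code from Fact 3 with $N=2^{\lfloor cm\rfloor}$ words. Let the first $m$ scores be independent fair bits, and let the first $\lfloor cm\rfloor$ of them determine $I$.

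Continue with the noiseless scores of Lemma 6, with $\Delta_1=1$. Set $S=\max(s_0,\lceil1/\eta\rceil)$ and $K=2Sm$, and let $x^i$ be any history of type $i$. These points are at mutual $\rho$-distance at least $1/(2L)$, and $\rho(X,x^I)\le m/K\le\eta$. So Lemma 5 applies for large $m$. Since $K=O(m^{\kappa/(\kappa-1)})$, we have $N/8\ge\exp(K^\gamma)$ for large $m$.

(c) Put $k_u=\lfloor\min(\omega,\eta)K\rfloor$ and draw $N$ independent uniform binary words of length $K/2$. By Hoeffding's inequality, the probability that some pair has relative distance below $1/L$ on some prefix of length at least $k_u$ is at most
$$N^2K\exp\big(-2(\tfrac12-\tfrac1L)^2k_u\big).$$
For small $c>0$ and large $K$, this is below one with $N=8\lceil e^{cK}\rceil$. Fix words $x^1,\dots,x^N$ with no such pair.

Let the first half of the record be $x^I$, with $I$ uniform. The first $k_u$ scores determine $I$. For $j>k_u$, two distinct possible histories satisfy $L\,d_{j-1}\ge1$, so (3) holds. Lemma 5 applies with $\rho(X,x^I)=0$. ∎
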